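# Sequence submodularity without permutation invariance: optimal selection and ordering under matroid constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many rewards defined on sequences are weighted sums of the marginal gains of a function with diminishing returns. Bernardini, Fagnani and Piacentini showed how to maximize such rewards when the underlying function ignores order, in which case sorting by weight is optimal and only the selection of items remains. We remove this assumption. For every monotone sequence submodular function, all weights and every matroid constraint, we find in polynomial time a sequence whose expected reward is at least $1-1/e-\varepsilon$ times that of the best selection in its best order. The factor is optimal. For order-dependent functions under a matroid constraint, the best previous factor we know of is $1/2$, and it requires equal weights. Our algorithm is a randomized score process, analyzed through the growth of its entropy. We also determine, up to an absolute constant, the approximability of the problem for every discount on positions. For the standard logarithmic discount on lists of length $r$, it is $\Theta(1/\log\log r)$.

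*Keywords:* Sequence submodularity; Matroids; Approximation algorithms; Online matching; Recommender systems

## 1. Introduction

Deciding which items to use, and in which order, is a basic task in recommendation, scheduling and information gathering. An item usually achieves less when more items precede it, and what it achieves is paid at a rate that depends on the item. A product placed low in a list, for example, reaches only the customers who are still unserved, and each sale earns the price of that product.

Bernardini, Fagnani and Piacentini [1] observed that many such problems share one objective, a sum $F_g$ of the marginal gains of a submodular function $F$ multiplied by item weights $g$. They proved that, when $F$ is *permutation invariant*, an optimal sequence can be taken sorted by weight. They then gave a greedy algorithm that achieves the factor $1-1/e$ among sorted sequences of a given length.

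This leaves out the functions for which sequence submodularity was introduced [2,3], namely those whose value depends on the order. They appear as soon as items have limited capacity. For such functions, sorting can lose half of the reward, and fixing an order does not produce a submodular set function. The reward $F_g$ is not backward monotonic either, so the greedy guarantees of [2–4] do not apply to it. Selection and ordering are then two separate difficulties. The first contains submodular maximization, and the second contains the choice of priorities in vertex-weighted online matching. The classical solution to each loses a factor $1-1/e$.

In this paper, we show that this factor needs to be paid only once. Our main result (Theorem 2) is a $(1-1/e-\varepsilon)$-approximation for $F_g$, for order-dependent $F$, arbitrary weights and an arbitrary matroid constraint. It is new, to our knowledge, even for equal weights. The algorithm keeps an integer score for each item and follows the base of largest score. The score of an item grows at a rate that does not depend on that score itself. We prove that this forces changes of the leading base to be rare, because they create entropy and the scores can hold little of it.

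We then ask whether the unification extends to rewards that are also discounted by position. With permutation invariance and a length bound, item weights alone and position discounts alone both allow the factor $1-1/e$. We prove that together they allow no constant factor, and we identify the parameter of the discount that governs the loss (Theorem 3).

Section 2 reviews earlier work, and Section 3 states the problem and a running example. Section 4 shows why sorting fails and analyzes a random ordering of a fixed set. Section 5 introduces the score process (Theorem 1), and Section 6 proves the main result. Section 7 treats position discounts, Section 8 gives applications, and Section 9 concludes.

## 2. Related work

For monotone submodular set functions, the factor $1-1/e$ is achieved under a cardinality constraint by the greedy algorithm [5] and under a matroid constraint by continuous greedy and rounding [6]. It cannot be improved with polynomially many evaluations [7,8], nor for explicit coverage functions unless P = NP [9]. Filmus and Ward [10] and Ganz Rozenman et al. [11] reach the same factor by exchanging elements between bases. All these results concern set functions.

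For order-dependent functions, Alaei, Makhdoumi and Malekian [2] and Streeter and Golovin [3] obtain $1-1/e$ under a length bound when items can be repeated freely. We use the diminishing return condition of [2], which compares a sequence with its subsequences. Zhang et al. [4] prove that greedy achieves $1/2$ under matroid-type constraints. Their result needs diminishing returns only along prefixes and allows constraints that depend on the order. None of these papers has item weights.

The theory in [1] also covers order-dependent functions that are monotonic and submodular with respect to insertions in a *fully extendable* set of sequences. Any finitely many members of such a set are subsequences of a single member, and the insertion conditions make the objective a submodular set function of the positions of that member. Our functions lack this property (Example 1). Under a fixed order they are only *submodular order* functions, a class for which Udwani [12] proved that $1/2$ cannot be beaten under a cardinality constraint.

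Our ordering rule is the perturbation that Aggarwal et al. [14] used to extend the Ranking algorithm [13] to vertex weights. Proposition 1 adapts the gain-splitting analysis of Devanur, Jain and Kleinberg [15]; see also Syrgkanis and Tardos [16]. Deriving approximation guarantees from equilibrium inequalities follows Vetta [17] and Roughgarden [18]. Regret has been bounded through changes of leader in [19,20], for rewards that do not depend on the current action. Here they do, and handling this dependence is the purpose of Theorem 1. Controlling total variation by entropy increments is a technique from the study of random walks [21].

Position effects without item weights are studied in [22,23], and revenue versions under other choice models in [24,25]. Our lower bound hides a random set by truncation, in the manner of Svitkina and Fleischer [26]. The chains of Definition 3 are analogous to the discretizing sequences of quasi-concave functions [27].

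## 3. Problem statement

We follow the notation of [1]. Let $\Omega$ be a set of $n$ items and $\mathbb H(\Omega)$ the set of finite sequences over $\Omega$, with repetitions allowed. We write $R\le S$ if $R$ is a subsequence of $S$, $R\perp S$ for concatenation, and $S|_a^b=(S_a,\dots,S_b)$. For a set $B$, we abbreviate $B\setminus\{\sigma\}$ to $B-\sigma$. The marginal gain of $\sigma$ after $S$ is $F(\sigma\mid S)=F(S\perp\sigma)-F(S)$.

**Definition 1.** A function $F:\mathbb H(\Omega)\to\mathbb R$ with $F(\varnothing)=0$ is **admissible** if, for all $R,S\in\mathbb H(\Omega)$ and $\sigma\in\Omega$:

- (P1) $F(R\perp S)\ge\max\{F(R),F(S)\}$;
- (P2) $F(\sigma\mid R)\ge F(\sigma\mid S)$ whenever $R\le S$.

Property (P1) is forward and backward monotonicity. The non-decreasing sequence submodular functions of [2] are admissible. So are the normalized permutation invariant, monotonic and submodular functions of [1].

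Given weights $g:\Omega\to(0,\infty)$, the reward is

$$F_g(S)=\sum_{k=1}^{|S|}g(S_k)\,F\big(S_k\mid S|_1^{k-1}\big).\tag{1}$$

Let $\mathcal M$ be the family of independent sets of a matroid of rank $r$ on $\Omega$, in which all singletons are independent. A sequence is **feasible** if its entries are distinct and form a set in $\mathcal M$. Our problem is to maximize $F_g$ over the feasible sequences.

Bounds on the length and on the number of repetitions of each item are a special case: we replace each item by the allowed number of copies, which preserves admissibility. Algorithms have a value oracle for $F$ and an independence oracle for $\mathcal M$. Arithmetic operations and uniform draws from $[0,1]$ have unit cost.

### 3.1. Running example

Consider a recommender system with limited stock. Each entry of the displayed sequence $S$ is one unit of an item, and $g$ gives its price. A *scenario* $\xi$ is a finite list of users, each with a set of acceptable items. The users arrive in turn, and each buys the first entry of $S$ that is acceptable and unsold, if there is one. Let $U^\xi(S)$ be the set of users who buy, and let $F^\xi(S)=|U^\xi(S)|$.

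The same assignment results if the entries choose in turn, each taking the earliest unserved user who accepts it. Indeed, in both processes $S_1$ goes to the earliest user who accepts it, if any, and we can remove them and use induction. Hence $F^\xi_g(S)$ is the revenue.

We claim that $R\le S$ implies $U^\xi(R)\subseteq U^\xi(S)$. Appending an item to $S$ alone preserves the inclusion. Suppose that $\sigma$ is appended to both sequences and takes user $j$ after $R$. All earlier users who accept $\sigma$ are in $U^\xi(R)\subseteq U^\xi(S)$. So either $j\in U^\xi(S)$ already, or $\sigma$ takes $j$ after $S$ too. This proves the claim.

The claim gives (P1). It also gives (P2), since $F^\xi(\sigma\mid S)$ is $1$ if some user outside $U^\xi(S)$ accepts $\sigma$, and $0$ otherwise. For any distribution of scenarios, $F=\mathbb E[F^\xi]$ is therefore admissible, and $F_g$ is the expected revenue.

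## 4. Preliminary results on order-dependent rewards

We first show that sorting followed by greedy selection fails without permutation invariance.

**Example 1.** Let user $0$ arrive first and accept $a_1,\dots,a_m,z$. Let user $i$ accept only $a_i$, for $i=1,\dots,m$.

For $m=1$, $g(a_1)=1+\delta$ and $g(z)=1$, the sorted sequence $(a_1,z)$ earns $1+\delta$, while $(z,a_1)$ earns $2+\delta$. For $m\ge2$,

$$F(z)=F(a_1,z)=F(a_2,z)=1,\qquad F(a_1,a_2,z)=2,$$

so $F$ is not a submodular set function on the subsequences of $(a_1,a_2,z)$.

Now add items $b_1,\dots,b_m$. With a small probability $\delta$, replace the scenario by one with $m+1$ users, each accepting a different single item among $z,b_1,\dots,b_m$. Take $g\equiv1$ and run the insertion greedy algorithm of [1] for $m$ steps on the subsequences of $(a_1,\dots,a_m,z,b_1,\dots,b_m)$. It first chooses $z$, after which each $a_i$ gains nothing and each $b_i$ gains $\delta$. It earns $1+(m-1)\delta$, whereas $(a_1,\dots,a_m)$ earns $(1-\delta)m$.

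The next fact is immediate from (P2).

**Lemma 1.** *Deleting entries from a sequence does not decrease the marginal gain of any remaining entry.*

We will compare our algorithm with a relaxation of the optimum.

**Definition 2.** A **benchmark** is a pair $(O,c)$, with $O\in\mathcal M$ and $c:O\to[0,\infty)$, such that

$$\sum_{\sigma\in X}\big[c(\sigma)-F(\sigma\mid R)\big]\le F(R)\qquad\text{for all }X\subseteq O,\ R\in\mathbb H(\Omega).\tag{2}$$

Its value is $\operatorname{val}(O,c)=\sum_{\sigma\in O}g(\sigma)c(\sigma)$.

**Lemma 2.** *For every feasible sequence $S$, there is a benchmark of value $F_g(S)$.*

**Proof.** Let $O$ be the set of entries of $S$, and put $c(S_k)=F(S_k\mid S|_1^{k-1})$. Given $X\subseteq O$, let $Q$ be the subsequence of $S$ formed by $X$. By Lemma 1, (P1) and (P2), in this order,

$$\sum_{\sigma\in X}c(\sigma)\le F(Q)\le F(R\perp Q)\le F(R)+\sum_{\sigma\in X}F(\sigma\mid R).\qquad\square$$

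Put $\alpha=1-1/e$. We give the items independent random **priorities** $\theta_\sigma$, where $\theta_\sigma$ has density $1/(g(\sigma)-x)$ on $[0,\alpha g(\sigma)]$. Equivalently, $\theta_\sigma=g(\sigma)(1-e^{-y})$ with $y$ uniform in $[0,1]$. The priorities are almost surely positive and distinct.

For $A\subseteq\Omega$ and $x\ge0$, let $A[x]$ list the items of $A$ with priority above $x$, by decreasing priority. Thus $A[0]$ is a random ordering of $A$. For $\sigma\notin A$, define

$$u_\sigma(A)=\mathbb E\int_0^{\alpha g(\sigma)}F(\sigma\mid A[x])\,dx.\tag{3}$$

If $A\subseteq A'$, then $A[x]\le A'[x]$. By (P2), $u_\sigma$ is therefore non-increasing under inclusion.

**Proposition 1.** *For every $B\subseteq\Omega$ and every benchmark $(O,c)$,*

$$\mathbb E\,F_g(B[0])\ \ge\ \alpha\operatorname{val}(O,c)+\sum_{\sigma\in B}u_\sigma(B-\sigma)-\sum_{\sigma\in O}u_\sigma(B-\sigma).\tag{4}$$

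**Proof.** The marginal gain of $\sigma\in B$ in $B[0]$ is $\Delta_\sigma=F(\sigma\mid(B-\sigma)[\theta_\sigma])$. We split the reward as

$$F_g(B[0])=\sum_{\sigma\in B}(g(\sigma)-\theta_\sigma)\Delta_\sigma+\sum_{\sigma\in B}\theta_\sigma\Delta_\sigma.$$

The factor $g(\sigma)-\theta_\sigma$ cancels the density of $\theta_\sigma$, which is independent of the other priorities. So the first sum has expectation $\sum_{\sigma\in B}u_\sigma(B-\sigma)$.

Since $B[x]$ is a prefix of $B[0]$, the second sum equals

$$\int_0^\infty\sum_{\sigma\in B:\ \theta_\sigma>x}\Delta_\sigma\,dx=\int_0^\infty F(B[x])\,dx.$$

Apply (2) with $R=B[x]$ and $X=\{\sigma\in O:\alpha g(\sigma)>x\}$. As $(B-\sigma)[x]\le B[x]$, property (P2) gives

$$F(B[x])\ge\sum_{\sigma\in O:\ \alpha g(\sigma)>x}\big[c(\sigma)-F(\sigma\mid(B-\sigma)[x])\big].$$

Integrating over $x$ and taking expectations, we find that the second sum has expectation at least $\alpha\operatorname{val}(O,c)-\sum_{\sigma\in O}u_\sigma(B-\sigma)$. $\square$

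## 5. A new selection algorithm on matroids

By (4), it suffices to find a random base $B$ that is, on average, at least as heavy as every fixed $O\in\mathcal M$ under the weights $u_\sigma(B-\sigma)$. The difficulty is that the weights depend on $B$. In this section, we solve this problem for arbitrary non-increasing functions.

### 5.1. Greedy bases and entropy

Given scores $w\in\mathbb Z_{\ge0}^\Omega$, scan $\Omega$ by decreasing score, breaking ties in a fixed order. Let $B(w)$ be the base obtained by keeping each item that preserves independence. By the optimality of the greedy algorithm on matroids,

$$\Phi(w):=\sum_{\sigma\in B(w)}w_\sigma=\max_{O\in\mathcal M}\sum_{\sigma\in O}w_\sigma.$$

Let $A_\sigma(w)$ be the set of items added when the same scan is run on $\Omega-\sigma$, starting from $\{\sigma\}$. Then $A_\sigma(w)\cup\{\sigma\}$ is a base, and **$A_\sigma(w)$ does not depend on $w_\sigma$**. We write $e_\sigma$ for the unit vector of coordinate $\sigma$.

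**Lemma 3.** *For all $w$ and $\sigma$:*

1. *$A_\sigma(w)\subseteq B(w)-\sigma$, with equality if $\sigma\in B(w)$;*
2. *if $\sigma\in B(w)$, then $\sigma\in B(w+e_\sigma)$;*
3. *$\Phi(w+e_\sigma)\le\Phi(w)+\mathbf 1\{\sigma\in B(w+e_\sigma)\}$.*

**Proof.** Let $E_\tau$ be the set of items that precede $\tau$ in the scan. Then $\tau\in B(w)$ if and only if $\tau\notin\operatorname{span}(E_\tau)$. For $\tau\ne\sigma$, we have $\tau\in A_\sigma(w)$ if and only if $\tau\notin\operatorname{span}(E_\tau\cup\{\sigma\})$. This gives the inclusion in 1. If $\sigma\in B(w)$, both sides have $r-1$ elements and hence coincide.

Raising $w_\sigma$ can only shrink $E_\sigma$, which gives 2. For 3, note that the total score of $B(w+e_\sigma)$ under $w$ is at most $\Phi(w)$. $\square$

Below, $H$ is Shannon entropy and $D$ is relative entropy, both with natural logarithms. We use Pinsker's inequality: $D(\mu\|\nu)\ge2(\mu(E)-\nu(E))^2$ for every event $E$.

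**Lemma 4.** *Let $Y$ be an integer random variable with finite support, and let $Z$ be an independent Bernoulli variable with mean $q\le1/2$. For every integer $m$,*

$$H(Y+Z)-H(Y)\ge2\,\mathbb P(Y=m,\ Z=1)^2.$$

**Proof.** We may assume $q>0$. Let $\mu$ and $\mu'$ be the laws of $Y$ and $Y+1$, so that $Y+Z$ has law $\nu=(1-q)\mu+q\mu'$. Since $H(\mu')=H(\mu)$,

$$H(\nu)-H(\mu)=(1-q)D(\mu\|\nu)+qD(\mu'\|\nu).$$

Put $d=\mathbb P(Y=m)$ and $E=(-\infty,m]$. Then $\mu(E)-\nu(E)=qd$ and $\nu(E)-\mu'(E)=(1-q)d$. By Pinsker's inequality, the right-hand side is at least

$$2(1-q)q^2d^2+2q(1-q)^2d^2=2q(1-q)d^2\ge2q^2d^2.\qquad\square$$

### 5.2. The score process

For each $\sigma$, let $q_\sigma:2^{\Omega-\sigma}\to[0,1/2]$ be non-increasing under inclusion. Start from $w^0=0$. In each round $t=0,\dots,T-1$, using fresh randomness:

- choose $\sigma_t$ uniformly in $\Omega$;
- draw a Bernoulli variable $Z_t$ with mean $q_{\sigma_t}(A_{\sigma_t}(w^t))$;
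- put $w^{t+1}=w^t+Z_te_{\sigma_t}$.

Write $B_t=B(w^t)$. We call round $t$ a **switch** if $\sigma_t\notin B_t$ and $\sigma_t\in B_{t+1}$, and we let $p_t$ be the probability of this event.

**Proposition 2.** $\displaystyle\sum_{t<T}p_t\le\sqrt{Tn\ln(T+1)/2}$.

**Proof.** Fix $t$. Condition on $\sigma_t=\sigma$, which is independent of $w^t$, and on the vector $z$ of the scores in $w^t$ of all items other than $\sigma$. Let $p_t(\sigma,z)$ be the conditional probability of a switch.

The set $A_\sigma(w^t)$ is determined by $z$. Under this conditioning, $Z_t$ is therefore independent of $Y=w^t_\sigma$. By Lemma 3(2), there is at most one value of $Y$ from which an increment causes a switch. Lemma 4 gives

$$H(w^{t+1}_\sigma\mid\sigma_t=\sigma,z)-H(w^t_\sigma\mid z)\ge2p_t(\sigma,z)^2.$$

The other scores do not change in this round. Averaging over $z$ and using the chain rule, we obtain

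$$H(w^{t+1}\mid\sigma_t=\sigma)-H(w^t)\ge2\,\mathbb E_z\big[p_t(\sigma,z)^2\big].$$

We now average over $\sigma$. Conditioning does not increase entropy, so Jensen's inequality yields

$$H(w^{t+1})\ge H(w^{t+1}\mid\sigma_t)\ge H(w^t)+2p_t^2.$$

The vector $w^T$ takes at most $(T+1)^n$ values. Hence $2\sum_{t<T}p_t^2\le n\ln(T+1)$, and the Cauchy–Schwarz inequality completes the proof. $\square$

**Theorem 1.** *Let $B$ be one of $B_0,\dots,B_{T-1}$, with the index chosen uniformly and independently of the process. For every $O\in\mathcal M$,*

$$\mathbb E\sum_{\sigma\in B}q_\sigma(B-\sigma)\ \ge\ \mathbb E\sum_{\sigma\in O}q_\sigma(B-\sigma)-\sqrt{\frac{n^3\ln(T+1)}{2T}}.$$

**Proof.** By Lemma 3(3),

$$\Phi(w^{t+1})-\Phi(w^t)\le Z_t\,\mathbf 1\{\sigma_t\in B_t\}+\mathbf 1\{\text{round }t\text{ is a switch}\}.$$

Take expectations, use the equality case of Lemma 3(1), and sum over $t$:

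$$\mathbb E\,\Phi(w^T)\le\frac1n\sum_{t<T}\mathbb E\sum_{\sigma\in B_t}q_\sigma(B_t-\sigma)+\sum_{t<T}p_t.\tag{5}$$

On the other hand, the inclusion in Lemma 3(1) and the monotonicity of $q_\sigma$ give

$$\mathbb E\,\Phi(w^T)\ge\mathbb E\sum_{\sigma\in O}w^T_\sigma=\frac1n\sum_{t<T}\mathbb E\sum_{\sigma\in O}q_\sigma(A_\sigma(w^t))\ge\frac1n\sum_{t<T}\mathbb E\sum_{\sigma\in O}q_\sigma(B_t-\sigma).\tag{6}$$

Combine (5) and (6), multiply by $n/T$, and apply Proposition 2. $\square$

## 6. An optimal guarantee for the function $F_g$

Let $\rho=\max_\sigma g(\sigma)F(\sigma)$ be the largest reward of a single item. If $\rho=0$, then $F_g$ vanishes, so we assume $\rho>0$. The complete algorithm is as follows.

1. Set $w^0=0$.
2. For $t=0,\dots,T-1$:
   - choose $\sigma$ uniformly in $\Omega$ and compute $A=A_\sigma(w^t)$;
   - draw fresh priorities, and draw $x$ uniformly in $[0,\alpha g(\sigma)]$;
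   - with probability $\alpha g(\sigma)F(\sigma\mid A[x])/(2\rho)$, put $w^{t+1}=w^t+e_\sigma$, and otherwise put $w^{t+1}=w^t$.
3. Choose $t$ uniformly in $\{0,\dots,T-1\}$ and put $B=B(w^t)$. Draw fresh priorities and return $S=B[0]$.

The algorithm evaluates $F$ at most $n+2T$ times, always on feasible sequences.

**Theorem 2.** *Let $F$ be admissible, $g$ any positive weights and $\mathcal M$ any matroid. The output $S$ is feasible and, for every benchmark $(O,c)$,*

$$\mathbb E\,F_g(S)\ge\Big(1-\frac1e\Big)\operatorname{val}(O,c)-\rho\sqrt{\frac{2n^3\ln(T+1)}{T}}.\tag{7}$$

*In particular, for $0<\varepsilon\le1/2$ and a suitable $T=O(n^3\varepsilon^{-2}\log(n/\varepsilon))$,*

$$\mathbb E\,F_g(S)\ge\Big(1-\frac1e-\varepsilon\Big)\max_{R\text{ feasible}}F_g(R).$$

**Proof.** By (P1) and (P2), $0\le F(\sigma\mid A[x])\le F(\sigma)$, so the probability used in step 2 lies in $[0,1/2]$. By (3), its average over $x$ and the priorities is

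$$q_\sigma(A):=\frac{u_\sigma(A)}{2\rho}.$$

These functions are non-increasing, and step 2 is their score process. Theorem 1, multiplied by $2\rho$, gives

$$\mathbb E\Big[\sum_{\sigma\in B}u_\sigma(B-\sigma)-\sum_{\sigma\in O}u_\sigma(B-\sigma)\Big]\ge-\rho\sqrt{\frac{2n^3\ln(T+1)}{T}}.$$

The priorities in step 3 are independent of $B$. Applying Proposition 1 conditionally on $B$ proves (7).

For the last statement, take the benchmark that Lemma 2 associates with an optimal sequence, and choose $T$ so that the square root is at most $\varepsilon$. Single items are feasible, so $\rho$ is at most the optimum. $\square$

No larger constant is achievable with polynomially many evaluations. Indeed, the case of a set function $F$, unit weights and a uniform matroid is monotone submodular maximization under a cardinality constraint [7,8].

**Remark 1.** Suppose that $F=\mathbb E[F^\xi]$ with every $F^\xi$ admissible, and let $\rho$ be an upper bound on all the values $g(\sigma)F^\xi(\sigma)$. In each round we may use $F^\xi$, for a fresh sample $\xi$, in place of $F$. The mean increment is still $u_\sigma(A)/(2\rho)$, so (7) continues to hold.

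## 7. Rewards with position discounts

Let $1=\lambda_1\ge\dots\ge\lambda_r\ge0$ be a discount. We now maximize, over feasible sequences,

$$J(S)=\sum_{k=1}^{|S|}\lambda_k\,g(S_k)\,F\big(S_k\mid S|_1^{k-1}\big),$$

and we denote the maximum by $J^*$. Put $\Lambda(k)=\lambda_1+\dots+\lambda_k$ and $\bar\lambda(k)=\Lambda(k)/k$. Then $\Lambda$ is non-decreasing, $\bar\lambda$ is non-increasing, and $\bar\lambda(k)\ge\max\{\lambda_k,1/k\}$.

**Definition 3.** A **chain** is a list $1\le k_1<\dots<k_L\le r$ such that, for all $j<L$,

$$\Lambda(k_{j+1})\ge2\Lambda(k_j)\qquad\text{and}\qquad\bar\lambda(k_{j+1})\le\bar\lambda(k_j)/2.\tag{8}$$

We denote by $\kappa=\kappa(\lambda)$ the largest length of a chain.

The two conditions imply $k_{j+1}\ge4k_j$.

**Theorem 3.** *For every discount $\lambda$, the following statements hold.*

1. *A randomized polynomial-time algorithm achieves $\mathbb E\,J(S)\ge J^*/(8\kappa)$ for all admissible $F$, all weights and all matroids of rank $r$.*
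2. *If $\kappa\ge4$, every randomized algorithm that evaluates $F$ on at most $r^{2^{\kappa-2}-3}$ sequences has $\mathbb E\,J(S)\le41J^*/\kappa$ on some instance. In this instance, $n\le4r^3$, $F$ is admissible and permutation invariant, and the matroid is uniform of rank $r$.*

**Proof of 1.** Let $V(m)$ be the maximum of $F_g$ over feasible sequences of length at most $m$, and put $W=\max_{m\le r}\bar\lambda(m)V(m)$. For each $m\le r$, run the algorithm of Theorem 2 with $\varepsilon=1/8$ on the truncation of $\mathcal M$ to rank $m$. Among all suffixes of the outputs, return one that maximizes $J$.

Consider the output $R$ for a given $m$, and let $b_k$ be the terms of (1) for $R$. By Lemma 1, the suffix starting at position $s$ has discounted value at least $\sum_{k\ge s}\lambda_{k-s+1}b_k$. For $s=1$ this bound is $\sum_k\lambda_kb_k$, and its average over $s=1,\dots,m$ is $\frac1m\sum_k\Lambda(k)b_k$. Since $\Lambda(m)\le\Lambda(k)+m\lambda_k$, the best suffix has value at least $\bar\lambda(m)F_g(R)/2$. As $\mathbb E\,F_g(R)\ge V(m)/2$, the algorithm earns at least $W/4$ in expectation.

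It remains to prove that $J^*\le2\kappa W$. Take a maximizer of $J$ and list its terms in (1) in decreasing order as $a_1\ge\dots\ge a_r$, padding with zeros. Then $J^*\le\sum_k\lambda_ka_k$, and Lemma 1 gives $a_1+\dots+a_m\le V(m)$ for every $m$.

Build a chain from $k_1=1$ by always taking the least $k_{j+1}$ that satisfies (8). It splits $\{1,\dots,r\}$ into at most $\kappa$ intervals $[k_j,m_j]$. For each interval, one of the conditions in (8) fails with $m_j$ in place of $k_{j+1}$.

- If $\Lambda(m_j)<2\Lambda(k_j)$, the interval contributes at most $a_{k_j}\Lambda(m_j)\le2\bar\lambda(k_j)V(k_j)\le2W$.
- If $\bar\lambda(m_j)>\bar\lambda(k_j)/2$, it contributes at most $\lambda_{k_j}V(m_j)\le2\bar\lambda(m_j)V(m_j)\le2W$.

Summing over the intervals proves the claim. $\square$

**Proof of 2.** Discard the first $\lfloor\kappa/2\rfloor$ terms of a longest chain. This leaves a chain $k_1<\dots<k_L$ with $L\ge\kappa/2$ and $k_1\ge2C$, where $C=2^{\kappa-2}\ge4$. Put $k_0=0$ and $\Lambda(0)=0$.

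*The instances.* Let $\Omega$ consist of disjoint levels $\Omega_1,\dots,\Omega_L$, each of size $4r^2$, and write $\Omega_{<j}$ for the union of the levels below $j$. Choose independent uniformly random sets $P_j\subseteq\Omega_j$ of size $k_j-k_{j-1}$, and let $P$ be their union. Define

$$\eta^0(Y)=|Y|,\qquad\eta^P(Y)=|Y\setminus P|+\min\{C,|Y\cap P|\}.$$

Put $G=4r$, and let $g=G^j$ on $\Omega_j$. For either choice of $\eta$, and a sequence $S$ with set of entries $X$, let

$$f_j(X)=\min\Big\{2,\ \frac{|X\cap\Omega_j|}{k_j}+\frac{\eta(X\cap\Omega_{<j})}{C}\Big\},\qquad F(S)=\sum_{j=1}^L\frac{f_j(X)}{G^j\,\bar\lambda(k_j)}.$$

Each $f_j$ is a truncation of a monotone submodular set function, so $F$ is admissible. We mark the two instances with the superscripts $0$ and $P$. An item of level $j$ raises $f_j$ by at most $1/k_j$, and a full increase is worth $1/\Lambda(k_j)$ before discounting.

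*The instance $P$ has a large optimum.* List $P_1,\dots,P_L$ in this order. This sequence has length $k_L\le r$, and each item of $P_j$ raises $f^P_j$ by the full $1/k_j$. Its value is therefore at least

$$\sum_{j=1}^L\frac{\Lambda(k_j)-\Lambda(k_{j-1})}{\Lambda(k_j)}\ge\frac L2.\tag{9}$$

*Every feasible $S$ has $J^0(S)\le10$.* The function $f_j$ grows by at most $2$ in total, and items of higher levels do not affect it. The increases caused by items of lower levels thus contribute, over all $j$, at most

$$\sum_j\frac{2}{G\bar\lambda(k_j)}\le\sum_j\frac{2k_j}{G}\le1.$$

Call a position *$j$-active* if its item has level $j$ and raises $f^0_j$. There are at most $2k_j$ such positions, and a $j$-active position $k$ contributes at most $\lambda_k/\Lambda(k_j)$ through $f_j^0$.

For $1\le j\le L+1$, let $t_j$ be the length of the longest prefix of $S$ with fewer than $2C$ items of $\Omega_{<j}$. Then $t_1\ge\dots\ge t_{L+1}$. Every $j$-active position is at most $t_j$, because $2C$ items of lower levels saturate $f_j^0$. Fewer than $2C\le k_1$ of the $j$-active positions are at most $t_{j+1}$. Over all $j$, these positions contribute at most $\sum_j\Lambda(k_1)/\Lambda(k_j)\le2$.

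Let $v_j$ be the contribution of the remaining $j$-active positions, which lie in $(t_{j+1},t_j]$. Let $h\in\{0,\dots,L\}$ be the largest index with $t_{h+1}\ge k_h$.

- If $1\le j\le h$, these positions exceed $k_h$. Hence $v_j\le2k_j\bar\lambda(k_h)/\Lambda(k_j)\le2\cdot2^{j-h}$.
- If $j=h+1$, then $v_j\le\min\{2k_j,r\}\,\bar\lambda(k_j)/\Lambda(k_j)\le2$.
- If $j\ge h+2$, then $t_j\le t_{h+2}<k_{h+1}$. Hence $v_j\le\Lambda(k_{h+1})/\Lambda(k_j)\le2^{h+1-j}$.

Altogether, $J^0(S)\le1+2+4+2+1=10$.

*The instances are hard to distinguish.* Fix a set $X$ and a level $j$, and put $Y=X\cap\Omega_{<j}$. If $f^P_j(X)\ne f^0_j(X)$, then $|Y\cap P|>C$. Moreover $|Y\setminus P|<C$, since otherwise both values equal $2$. In this event, a fixed subset of $Y$ of size $\min\{|Y|,2C\}$ contains at least $C$ items of $P$.

Any $C$ given items all lie in $P$ with probability at most $(4r)^{-C}$. So the event has probability at most $4^C(4r)^{-C}=r^{-C}$. Consequently, $F^P$ and $F^0$ differ on a fixed sequence with probability at most $Lr^{-C}$.

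Fix the random choices of the algorithm and run it on $F^0$. Consider its at most $r^{C-3}$ queries and the at most $r$ nonempty prefixes of its output $S$. The two functions agree on all of them, except with probability at most

$$(r^{C-3}+r)Lr^{-C}\le2Lr^{-3}\le1/\kappa.$$

When they agree, the algorithm also returns $S$ on $F^P$, and $J^P(S)=J^0(S)\le10$. By (9), its expected ratio to the optimum is at most $20/L+1/\kappa\le41/\kappa$. Averaging over the random choices of the algorithm, we conclude that this bound holds for some fixed $P$. $\square$

A family of discounts therefore admits a constant factor with polynomially many evaluations if and only if $\kappa$ is bounded on it. In general, the optimal factor is $\Theta(1/\kappa)$. The value of $\kappa$ can be read from the growth of $\Lambda$:

| Discount $\lambda_k$ | Order of $\Lambda(k)$ | Optimal factor |
|---|---|---|
| $\gamma^{k-1}$, $0<\gamma<1$ | $\min\{k,1/(1-\gamma)\}$ | $\Theta(1)$, uniformly in $\gamma$ |
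| $1/\log_2(k+1)$ | $k/\log(k+1)$ | $\Theta(1/\log\log r)$ |
| $1/k$ | $\log(k+1)$ | $\Theta(1/\log\log r)$ |
| $k^{-\beta}$, fixed $0<\beta<1$ | $k^{1-\beta}$ | $\Theta(1/\log r)$ |

The second row is the discount of the nDCG metric, which is used to evaluate recommendations in [1].

## 8. Application domains: recommender systems and job scheduling

### 8.1. Recommender systems with limited stock

We return to the running example. The platform chooses a stock in $\mathcal M$, and the scenario then follows an arbitrary distribution, with any correlation among users. Let $\operatorname{OFF}(O)$ be the expected revenue from the stock $O$ when items are assigned optimally to accepting users after the whole scenario is known. It bounds from above the revenue of every online policy with that stock.

**Corollary 1.** *From $O(n^3\varepsilon^{-2}\log(n/\varepsilon))$ sampled scenarios, one can compute in polynomial time a stock and a single ranking of it whose expected revenue is at least*

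$$\Big(1-\frac1e\Big)\max_{O\in\mathcal M}\operatorname{OFF}(O)-\varepsilon\max_\sigma g(\sigma).$$

*If the distribution is listed explicitly, the guarantee $(1-1/e-\varepsilon)\max_{O\in\mathcal M}\operatorname{OFF}(O)$ is achievable.*

**Proof.** Fix $O$. Let $c^\xi(\sigma)$ indicate whether $\sigma$ is sold in an optimal assignment for $\xi$. If $c^\xi(\sigma)=1$ and $F^\xi(\sigma\mid R)=0$, then the user assigned to $\sigma$ belongs to $U^\xi(R)$. These users are distinct, so (2) holds for $F^\xi$ and $c^\xi$.

Taking expectations shows that $(O,\mathbb E[c^\xi])$ is a benchmark for $F$ of value $\operatorname{OFF}(O)$. The first statement follows from (7) and Remark 1, with $\rho=\max_\sigma g(\sigma)$. The second follows from (7), with $\rho=\max_\sigma\operatorname{OFF}(\{\sigma\})$. $\square$

With one user and unit prices, the problem is maximum coverage, so the constant is optimal under the usual complexity assumptions [9]. The standard approach to joint placement and fulfillment optimizes $\operatorname{OFF}$ first and then runs an online algorithm, multiplying the two factors. Epstein and Ma [28] develop it for more general rewards, under independence assumptions on demand. In our setting, that approach gives $(1-1/e)^2\approx0.40$, compared with $1-1/e\approx0.63$ above.

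### 8.2. Job scheduling with overflow

Suppose that machine $j$ has capacity $b_j$. A divisible job $\sigma$ has size $d_\sigma$, pays $g(\sigma)$ per unit processed, and has an ordered list of distinct machines. When submitted, it fills the remaining capacity of these machines in order, and any excess is lost. Let $F(S)$ be the total work processed.

If the current loads are $y$ and the list of $\sigma$ is $j_1,j_2,\dots$, the new load of machine $j_\ell$ is

$$\min\Big\{b_{j_\ell},\ y_{j_\ell}+\Big(d_\sigma-\sum_{i<\ell}(b_{j_i}-y_{j_i})\Big)^+\Big\}.$$

This update never lowers a load and is non-decreasing in $y$. By induction, $R\le S$ implies that the loads after $R$ are at most those after $S$. Property (P1) follows. So does (P2), because the marginal gain $\min\{d_\sigma,\sum_i(b_{j_i}-y_{j_i})\}$ is non-increasing in $y$.

Theorem 2 thus selects and orders the jobs within a factor $1-1/e-\varepsilon$ under any matroid constraint, such as nested quotas on job classes. Remark 1 covers bounded random sizes and random capacities, including machine failures, with the additive error in (7).

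## 9. Conclusions

We have shown that the recursive rewards of [1] can be maximized within the optimal factor $1-1/e$, up to any $\varepsilon$, without permutation invariance and under any matroid constraint. The proof combines a random ordering rule with a selection process that requires only non-increasing utilities. We have also located the limit of this unification: with position discounts, the achievable factor is of order $1/\kappa(\lambda)$.

Our proof uses diminishing returns along subsequences, and it uses (P1) and (P2) on sequences with repetitions, although the algorithm never evaluates these. It does not cover the weaker prefix condition of [3,4]. We also leave open whether a deterministic algorithm can match Theorem 2.
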